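# Sharp Gradient-Norm Bounds for Mini-Batch Multi-Source Domain Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Marchand (2023) bound the target risk of noisy gradient methods for Multi-source Domain Adaptation (MDA) with a penalty of order $\sqrt{\delta/m}$, where $m$ is the sample size and $\delta$ is the accumulated squared gradient norm. For updates computed from independent random mini-batches of size $b$, we reduce this penalty to $(\sqrt{b\delta}+\delta)/m$. The quantity $\delta$ and the sub-Gaussian assumption are unchanged, and no condition is placed on the gradients or the step sizes. The proof controls generalization through the information that the iterates reveal about which batches were drawn. For bounded losses we determine the optimal penalty up to an absolute constant, for all domain weights, sample sizes and gradient budgets, and all batch sizes up to half the sample. We also quantify the cost of a critic that is carried between steps without noise.

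## 1 INTRODUCTION

A predictor is often deployed on a distribution that differs from those it was trained on. In MDA, the learner has labeled data from several sources, together with a few labeled or many unlabeled target examples. A common strategy is to learn a representation in which a mixture of the sources resembles the target.

Chen and Marchand (2023) gave an algorithm-dependent analysis of this strategy for joint Wasserstein alignment trained by Stochastic Gradient Langevin Dynamics (SGLD). Their main result, Theorem 6.1, bounds the expected target risk by the training objective, an adaptation error, and a penalty of order $\sqrt{\delta/m}$.

That analysis makes no use of the randomness of the mini-batches. In single-domain learning, this randomness is known to give faster rates when the gradients are uniformly small relative to the injected noise. We show that no such condition is needed, and we identify the best rate that $\delta$ can certify. The contributions are as follows.

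**A Faster Gradient-Norm Bound** The penalty is $O((\sqrt{b\delta}+\delta)/m)$ for sub-Gaussian losses (Theorem 5.1). For $b\le\delta\le m$, this is the square of the earlier rate. The update may be any function of the batch, so it may solve an inner transport problem on that batch. To our knowledge, the bound is new even for ordinary SGLD on one domain.

**Batch Information** The bound follows from a general inequality involving the mutual information between the batch indices and the trajectory, given the data (Theorem 4.2).

**Optimality** For bounded losses and equal sample and batch sizes, the worst-case penalty has exact order
$$\min\Big\{1,\ \frac{\sqrt{b\delta}}m+\frac{\delta}{m\ln(e+\delta/b)}\Big\}.$$
Theorems 5.1 and 5.2 give matching bounds for arbitrary weights and sizes.

## 2 RELATED WORK

**Information-Theoretic Learning in DA** Wu et al. (2020) and Wang and Mao (2023) apply the mutual information method of Xu and Raginsky (2017) to single-source adaptation. Chen and Marchand (2023) treat several sources, and bound the mutual information by gradient norms following Pensia et al. (2018). We keep their objective and their population risk bound.

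**Generalization of SGLD** We express earlier rates in our notation, with $\delta_k$ the contribution of step $k$ to $\delta$.

- Mou et al. (2018) obtain a $1/m$ rate for $b=1$ and Lipschitz objectives, charging $O(1/m)$ for each large step.
- Li et al. (2020) obtain $\sqrt{b\delta}/m$ for bounded losses, provided that the step size is at most a small multiple of the noise level divided by the Lipschitz constant. Banerjee et al. (2022) instead require the noise to dominate the largest gradient discrepancy in the sample.
- Without such conditions, Negrea et al. (2019) obtain $\min\{\sqrt{\delta/m},\,m^{-1}\sum_k\sqrt{b\delta_k}\}$. For steps of comparable size, this is $\sqrt{\delta/m}$ after one epoch.
- The bound of Wang et al. (2023) sums $m/b$ square roots, one for each block of a fixed partition. It also has order $\sqrt{\delta/m}$ when the blocks contribute equally.

Time-independent bounds, such as those of Farghly and Rebeschini (2021), rest on dissipativity and are not comparable with ours.

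**Subsampling and Supersamples** Subsampling amplifies differential privacy (Balle et al., 2018), and it limits the bias of adaptive queries with few possible answers (Blanc, 2023). We assume neither privacy nor a small range. Our proofs use the ghost-sample sign of Steinke and Zakynthinou (2020), one example at a time as in Bu et al. (2020). We follow its posterior along the trajectory, as Haghifam et al. (2020) do. The new step bounds the increments of this posterior by the posterior probabilities of batch membership.

## 3 PROBLEM SETUP

**Basic Notations** The set of domains $\mathcal D=\{1,\dots,N,t,t'\}$ indexes $N$ labeled source samples, a labeled target sample and an unlabeled target sample. Domain $d$ has $m_d$ examples with law $P_d$. All examples are independent, and $S=(Z_j)_j$ collects them. The target law is $\mathcal T$. For fixed $\boldsymbol\alpha$ in the simplex, the source mixture is $\mathcal S^\alpha=\sum_i\alpha_i\mathcal S_i$.

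A parameter $w=(u,v)$ determines a representation $g(u,\cdot)$ and a predictor $h(v,\cdot)$. Write
$$R_P(u,v)=\mathbb E_P\,\ell(h(v,g(u,X)),Y),\qquad R'(u,v,v')=\mathbb E_{\mathcal T}\,\ell\big(h(v',g(u,X)),h(v,g(u,X))\big).$$
Hats denote empirical versions, with $\hat R'$ computed on the unlabeled sample. For $\tau,\epsilon\in[0,1]$, the objective of Chen and Marchand is
$$\hat R=\tau(1-\epsilon)\hat R_{\mathcal T}+\tau\epsilon(\hat R_{\mathcal S^\alpha}+\hat{\mathbf W})+(1-\tau)\hat{\mathbf W}',$$
where the alignment terms are suprema over a critic $v'$:
$$\hat{\mathbf W}=\sup_{v'}[\hat R_{\mathcal T}(u,v')-\hat R_{\mathcal S^\alpha}(u,v')],\qquad \hat{\mathbf W}'=\sup_{v'}[\hat R'(u,v,v')-\hat R_{\mathcal S^\alpha}(u,v')].$$

The following two assumptions are theirs.

**Assumption 1.** The maps $g(u,\cdot)$ and $h(v,\cdot)$ are Lipschitz with constants $L_g$ and $L_h$. The loss is symmetric, $L_\ell$-Lipschitz, and satisfies the triangle inequality. With $\rho$ the feature metric, let
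$$\mathbf W'(u,v)=\min_\gamma\int\big[\ell(h(v,g(u,x)),y')+L_hL_\ell\,\rho(g(u,x),g(u,x'))\big]d\gamma,$$
where $\gamma$ couples $x\sim\mathcal T$ with $(x',y')\sim\mathcal S^\alpha$. If $\tau<1$, a measurable critic $v^\circ(u,v)$ attains this Wasserstein distance:
$$\mathbf W'(u,v)=R'(u,v,v^\circ)-R_{\mathcal S^\alpha}(u,v^\circ).$$

**Assumption 2.** For all parameter values, the losses that define $R_{\mathcal T}$, $R_{\mathcal S_i}$ and $R'$ are $\sigma$-sub-Gaussian.

The *bounded case* is the special case in which each of these losses, for fixed parameters, takes values in an interval of length $2\sigma$.

**Algorithms** At step $k\le K$, the batch $B_k$ consists of a uniform $b_d$-subset of each domain $d$. The subsets are drawn independently across steps and domains, and $q_d=b_d/m_d\le1/2$. The initial point $W_0$ is independent of the data, the batches and the noise. The output $W=(U,V)$ is any function of the trajectory $W_{0:K}$.

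An algorithm is *batch-local* if $W_k$ is a function of $W_{0:k-1}$, the batch $B_k$, the examples in $B_k$, and fresh noise. The main example is
$$W_k=W_{k-1}+\sigma_k(\xi_k-D_k),\qquad \xi_k\sim\mathcal N(0,\mathrm{Id}),\qquad \delta=\frac12\sum_k\mathbb E\|D_k\|^2,\tag{1}$$
where the drift $D_k$ is a function of the past iterates and the current batch. SGLD has $D_k=(\eta_u^kG_u^k,\eta_v^kG_v^k)/\sigma_k$, with learning rates $\eta$ and batch gradients $G$. Then $\delta=\delta_u+\delta_v$ is exactly the accumulated gradient norm of Chen and Marchand.

Batch-local algorithms include those whose critic is held fixed, is fitted on the current batch, or is updated with noise as part of $W_k$. Section 5.3 treats a critic that persists without noise.

## 4 SUPERVISED AND UNSUPERVISED MDA

### 4.1 Population Risk Bound

Let $(u^*,v^*)$ minimize $R_{\mathcal S^\alpha}+R_{\mathcal T}$, with minimum $R^*$. With $\gamma^*$ the optimal coupling in Assumption 1, put
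$$R^*_{rep}(u,v)=L_hL_\ell\int[\rho(g(u^*,x),g(u^*,x'))-\rho(g(u,x),g(u,x'))]\,d\gamma^*.$$
Theorem 5.1 of Chen and Marchand states that, under Assumption 1,
$$R_{\mathcal T}(u,v)\le\mathbf W'(u,v)+R^*_{rep}(u,v)+R^*.\tag{2}$$
The quantity to be bounded is therefore
$$\mathcal E=\mathbb E\big[R_{\mathcal T}(W)-\hat R(W)-(1-\tau)(R^*+R^*_{rep}(W))\big].$$
With $a=\sum_i\alpha_i^2/m_i$, their Theorem 6.1 reads
$$\frac{\mathcal E}{\sqrt2\,\sigma}\le\tau\sqrt{\Big(\frac{(1-\epsilon)^2}{m_t}+\epsilon^2a\Big)\delta}+\tau\epsilon\sqrt{\Big(a+\frac1{m_t}\Big)\delta_u}+(1-\tau)\sqrt{\Big(a+\frac1{m_{t'}}\Big)\delta}.\tag{3}$$

Define the weights $c_t=\tau$, $c_{t'}=1-\tau$ and $c_i=(1-\tau)\alpha_i$.

**Proposition 4.1.** *Under Assumptions 1 and 2, there are functions $f_d(w,z)$ such that every algorithm satisfies*
$$\mathcal E\le\Delta:=\sum_dc_d\,\big|\mathbb E\,(P_d-\hat P_d)f_d(W,\cdot)\big|.$$
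*Each $f_d(w,\cdot)$ is $\sigma$-sub-Gaussian under $P_d$. In the bounded case, it takes values in an interval of length $2\sigma$.*

### 4.2 Generalization Bound

Let $\varphi(x)=(1+|x|)\ln(1+|x|)-|x|$ be Bennett's function. Its inverse on $[0,\infty)$ satisfies $\varphi^{-1}(y)\asymp\sqrt y+y/\ln(e+y)$. Define
$$A=\sum_d\frac{c_d^2b_d}{m_d^2},\qquad A_\infty=\max_d\frac{c_d}{m_d},\qquad \Gamma(x)=\max_{x_d\ge0,\ \sum_dx_d\le x}\ \sum_dc_d\min\{1,\,q_d\,\varphi^{-1}(x_d/b_d)\}.$$
The *batch information* of an algorithm is $J=I(B_{1:K};W_{0:K}\mid S)$.

**Theorem 4.2.** *Under Assumptions 1 and 2, every batch-local algorithm satisfies the following.*

*(a) With $\mathcal I=I(W;S)+J$,*
$$\Delta\le44\,\sigma\sqrt{A\mathcal I}+40\,\sigma A_\infty\mathcal I.$$

*(b) In the bounded case, $\Delta\le16\,\sigma\Gamma(J)$ and $\Delta\le12\,\sigma\sqrt{AJ}+6\,\sigma A_\infty J$.*

Part (b) does not involve $I(W;S)$. An algorithm generalizes whenever an observer who knows the data learns little about the batches from the iterates. The proofs are in Appendix C.

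## 5 GRADIENT-NORM BOUNDS FOR DEEP MDA

### 5.1 Theoretical Guarantee

Let $D_k'$ be the drift that an independent batch would produce from the same data and past iterates. Put $s_k=\|D_k-D_k'\|^2$ and $b=\sum_db_d$. Following the separation of small and large steps by Mou et al. (2018), define
$$\delta_{\rm S}=\frac12\sum_k\mathbb E[s_k\mathbf 1_{s_k\le1}],\qquad \delta_{\rm L}=\frac12\sum_k\mathbb E[\min(s_k,8b)\mathbf 1_{s_k>1}].$$
These satisfy $\delta_{\rm S}+\delta_{\rm L}\le2\delta$.

**Theorem 5.1 (Main theorem).** *Under Assumptions 1 and 2, every batch-local algorithm of the form (1) satisfies the following, for all $\boldsymbol\alpha,\tau,\epsilon$.*

*(a) In general,*
$$\mathcal E\le44\,\sigma\sqrt{\delta\sum_d\frac{c_d^2b_d}{m_d^2}}+40\,\sigma\,\delta\max_d\frac{c_d}{m_d}.$$

*(b) In the bounded case, $\mathcal E\le16\,\sigma\Gamma(\delta)$ and $\mathcal E\le12\,\sigma\sqrt{A\delta}+6\,\sigma A_\infty\delta$.*

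*(c) In the bounded case, $\mathcal E\le23\,\sigma\sqrt{A(\delta_{\rm S}+\delta_{\rm L})}+32\,\sigma A_\infty\delta_{\rm L}$.*

The proofs for this section are in Appendix D.

**Comparison with (3)** Suppose that $\delta_u$ is at least a constant fraction of $\delta$, or that $\tau\epsilon=0$. Then the bound on $\mathcal E$ in (3) is at least a constant times $\sigma(\delta\sum_dc_d^2/m_d)^{1/2}$. The ratio of (a) to this quantity is
$$O\Big(\max_d\sqrt{(b_d+\delta)/m_d}\Big).$$
It tends to zero whenever the batch sizes and $\delta$ are small relative to the sample sizes. Both bounds hold for the same algorithm, so their minimum is always available.

**Comparison with Single-Domain Bounds** For bounded losses and one domain, part (c) recovers the rates of Section 2 up to constants.

- The step-size condition of Li et al. (2020) forces $\delta_{\rm L}=0$, which leaves $\sqrt{b\delta}/m$.
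- For $b=1$, each large step costs $O(1/m)$, as in Mou et al. (2018).
- Since $\min(s,8b)\le\sqrt{8bs}$, the bound is $O(m^{-1}\sum_k\sqrt{b\delta_k})$, as in Negrea et al. (2019).

The gain can be polynomial. Take $b=1$, at least one epoch, unbounded gradients, and $\delta=\sqrt m$ spread evenly over the steps. The Lipschitz results do not apply, and the rates of Negrea et al. and of (3) are $m^{-1/4}$. Part (a) gives $m^{-1/2}$.

### 5.2 Matching Lower Bound

**Theorem 5.2.** *Fix any $\boldsymbol\alpha,\tau,\epsilon$, any sizes $1\le b_d\le m_d/2$, and any $\delta_0>0$. There is an MDA problem in the bounded case with $\sigma=1$ that satisfies Assumption 1, and a batch-local algorithm (1) with $\delta\le\delta_0$, such that*
$$\mathcal E\ge\Gamma(\delta_0)/144.$$
*When $\tau=1$, the iterates can be taken to be those of SGLD on $\hat R$.*

Thus $\Gamma$ is the optimal penalty in the bounded case, up to an absolute constant. It follows that Theorem 5.1(a) is optimal up to a logarithmic factor whenever $\delta\le\min_dm_d$.

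### 5.3 A Critic with Noiseless Memory

The proof of (3) holds the critic fixed, whereas the pseudocode of Chen and Marchand carries it between steps by noiseless gradient ascent. To cover this, let a memory $H_k$ be a function of $H_{k-1}$, $W_{0:k}$ and the examples in $B_k$, with $H_0$ fixed. Let the drift in (1) be
$$D_k(H_{k-1},B_k)=\sum_d\frac1{b_d}\sum_{j\in B_k\text{ in domain }d}G_{kd}(W_{0:k-1},H_{k-1},Z_j).$$

Fix an example $j$. If $j\in B_k$, form $B_k^j$ by replacing $j$ with a uniform index from its domain outside $B_k$. Otherwise put $B_k^j=B_k$. Let $H^j$ be the memory computed along the same trajectory from the batches $B_k^j$. The leakage of $j$ through the memory is
$$\Lambda_j=\sum_k\mathbb E\|D_k(H_{k-1},B_k^j)-D_k(H^j_{k-1},B_k^j)\|^2.$$

**Theorem 5.3.** *(a) Under Assumption 1, in the bounded case,*
$$\mathcal E\le16\,\sigma\sqrt{A\delta}+11\,\sigma A_\infty\delta+3\,\sigma\sum_d\frac{c_d}{m_d}\sum_{j\text{ in domain }d}\sqrt{\Lambda_j}.$$

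*(b) The last term cannot be dropped. For $\tau=1$ and $0<\delta_0\le m_t/2$, there is a problem with losses in $[0,1]$ and an algorithm with memory for which $\delta\le\delta_0$ and $\mathcal E\ge\frac13\sqrt{2\delta_0/m_t}$.*

**Stable Critics** Suppose that each memory update is a $(1-\kappa)$-contraction, that exchanging one example of domain $d$ changes the update by at most $\kappa L/b_d$, and that $D_k$ is $\beta_k$-Lipschitz in $H$. Then
$$\|H_k-H_k^j\|\le\frac{\kappa L}{b_d}\sum_{l\le k}(1-\kappa)^{k-l}\mathbf 1_{j\in B_l}.$$
The sum has mean at most $q_d/\kappa$ and variance at most $q_d/\kappa$. For $\kappa\le q_d$, this gives $\Lambda_j\le2L^2m_d^{-2}\sum_k\beta_k^2$, so the leakage term also has order $1/m_d$.

## 6 DISCUSSION AND CONCLUSION

**Limitation** Like (3), the bounds hold in expectation and for fixed $\boldsymbol\alpha$. Unlike (3), they require independently drawn batches, so cyclic passes and reshuffling are not covered. The lower bound uses an output that depends on the whole trajectory, which (3) also allows. We do not claim optimality for the last iterate. The constants are not optimized: the leading constant gives a numerical gain only when $b/m$ is below about $10^{-2}$ in the bounded case, and about $10^{-3}$ in general.

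**Choice of Domain Weights** The penalty in Theorem 5.1(a) is convex in $\boldsymbol\alpha$. It suggests weighting source $i$ by $b_i/m_i^2$ rather than $1/m_i$ in the regularizer for $\boldsymbol\alpha$. A guarantee for weights learned in this way remains open.

In summary, with random mini-batches the same gradient statistic certifies a penalty up to quadratically smaller than (3). For bounded losses, no bound that measures the algorithm only through this statistic can improve on ours by more than a constant factor.

## A DEFINITIONS

For an example $j$ in domain $d$, put $q_j=q_d$ and $\omega_j=c_d/m_d$. Then $\sum_jq_j\omega_j^2=A$ and $\max_j\omega_j=A_\infty$. Let
$$\chi_{kj}=\mathbf 1_{j\in B_k},\qquad \pi_{kj}=\mathbb P(j\in B_k\mid S,W_{0:k}).$$

**Definition A.1 (Admissible functions).** A function $\Psi$ is admissible if it is even, convex and $C^1$, with $\Psi(0)=0$ and $\Psi'$ concave on $[0,\infty)$. With $\varphi^*(y)=e^{|y|}-1-|y|$, two examples are
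$$\Psi_q(x)=q\varphi(x/q)=\sup_y\{xy-q\varphi^*(y)\},\qquad \Upsilon_\theta(x)=\max_{|y|\le1}\{xy-\theta y^2\}.$$

We use the inequalities
$$\varphi(x)\ge\tfrac x2\ln(1+x),\qquad \varphi^{-1}(y)\le\sqrt{2y}+y/3\qquad(x,y\ge0).\tag{4}$$
The first follows from the concavity of $\varphi'$. The second is the usual passage from Bennett's to Bernstein's inequality (Boucheron et al., 2013, Chapter 2).

**Definition A.2 (Membership martingale).** Fix $j$. Let $Z'$ be an independent copy of $Z_j$, and let $\Theta$ be an independent uniform sign. Set $Z^{\Theta}=Z_j$ and $Z^{-\Theta}=Z'$. Define
$$\mathcal F_k=\sigma\big((Z_i)_{i\ne j},Z^+,Z^-,W_{0:k}\big),\qquad M^j_k=\mathbb E[\Theta\mid\mathcal F_k].$$
This is a martingale with values in $[-1,1]$ and $M_0^j=0$.

## B TECHNICAL LEMMAS

We use two standard facts. The Donsker–Varadhan (DV) inequality states that $\mathbb E_PF\le D_{\rm KL}(P\|Q)+\ln\mathbb E_Qe^F$. If $\xi$ is standard Gaussian and independent of $(X,D)$, then for every constant vector $z$,
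$$I(X;\xi-D)\le\tfrac12\mathbb E\|D-z\|^2.\tag{5}$$

The first inequality below is a form of Hoeffding's (1963) comparison for sampling without replacement.

**Lemma B.1.** *For all real $(y_j)$, the variable $T=\sum_jy_j(\chi_{kj}-q_j)$ satisfies*
$$\ln\mathbb Ee^T\le\sum_jq_j\varphi^*(y_j),\qquad \mathbb ET^2\le\sum_jq_jy_j^2.$$
*For a batch-local algorithm, the numbers $J_j=\sum_k\mathbb E\Psi_{q_j}(\pi_{kj}-q_j)$ satisfy $\sum_jJ_j\le J$.*

*Proof.* Within domain $d$, Maclaurin's inequality gives
$$\mathbb E\,e^{\sum_jy_j\chi_{kj}}\le\Big(\frac1{m_d}\sum_je^{y_j}\Big)^{b_d}\le\exp\Big(q_d\sum_j(e^{y_j}-1)\Big).$$
Multiply over domains and use $e^y-1-y\le\varphi^*(y)$. This proves the first inequality. Its second-order expansion at $y=0$ proves the second.

The batch $B_k$ is independent of $(S,W_{0:k-1})$. Apply DV to its posterior given $(S,W_{0:k})$, and optimize over $y$:
$$\sum_j\Psi_{q_j}(\pi_{kj}-q_j)\le D_{\rm KL}(P_{B_k\mid S,W_{0:k}}\|P_{B_k}).$$
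The right side has expectation $I(B_k;W_k\mid S,W_{0:k-1})$. Given $(S,W_{0:k-1},B_k)$, the iterate $W_k$ is independent of the other batches. By the chain rule, these expectations sum to $J$. ∎

The next lemma is a version of the Topchii–Vatutin inequality; see Alsmeyer and Rösler (2003).

**Lemma B.2.** *If $\Psi$ is admissible and $(M_k)$ is a bounded martingale with $M_0=0$, then*
$$\mathbb E\Psi(M_K/2)\le4\sum_k\mathbb E\Psi\big((M_k-M_{k-1})/4\big).$$

*Proof.* Since $\Psi'$ is odd, and nondecreasing and concave on $[0,\infty)$, we have $|\Psi'(x+t)-\Psi'(x)|\le2\Psi'(|t|/2)$. Integrating gives
$$\Psi(x+y)\le\Psi(x)+\Psi'(x)y+4\Psi(y/2).$$
Apply this to each increment of $M/2$ and take expectations. ∎

**Lemma B.3.** *For a batch-local algorithm and any admissible $\Psi$,*
$$\mathbb E\Psi(M_K^j/2)\le4\sum_k\mathbb E\Psi(\pi_{kj}-q_j).$$

*Proof.* Drop the index $j$. On $\{\chi_k=0\}$, the update does not read $Z_j$. Hence, for every bounded $\mathcal F_k$-measurable $F$, the product $(1-\chi_k)F$ is a function of the $\mathcal F_{k-1}$-variables, the batch $B_k$ and the fresh noise. The last two are independent of $(\mathcal F_{k-1},\Theta)$. Therefore
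$$\mathbb E[(\Theta-M_{k-1})(1-\chi_k)\mid\mathcal F_k]=0.$$
Write $1-\chi_k=(1-q)-(\chi_k-q)$. Since $(Z',\Theta)$ is independent of the run, $\mathbb E[\chi_k\mid\mathcal F_k,\Theta]=\pi_k$. We obtain
$$(1-q)(M_k-M_{k-1})=\mathbb E[(\Theta-M_{k-1})(\pi_k-q)\mid\mathcal F_k].$$
As $q\le1/2$, this gives $|M_k-M_{k-1}|\le4\,\mathbb E[\,|\pi_k-q|\mid\mathcal F_k]$. Lemma B.2 and Jensen's inequality finish the proof. ∎

**Lemma B.4.** *For a batch-local algorithm (1) and every $r>0$,*
$$\sum_{k,j}\mathbb E\Upsilon_{(1+r)q_j}(\pi_{kj}-q_j)\le\delta_{\rm S}/r+\delta_{\rm L}.$$

*Proof.* Fix $k$ and condition on $(S,W_{0:k-1})$. For independent batches $B,B'$, put
$$O=\xi-D(B),\qquad O'=\xi-D(B'),\qquad s=\|D(B)-D(B')\|^2.$$
Let $y_j(O)\in[-1,1]$ attain the maximum that defines $\Upsilon_{(1+r)q_j}(\pi_{kj}-q_j)$. Set
$$T(B,o)=\sum_jy_j(o)(\mathbf 1_{j\in B}-q_j),\qquad Q(o)=\sum_jq_jy_j(o)^2,\qquad \bar Q=\mathbb EQ(O).$$
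The $k$-th term to be bounded equals $\mathbb ET(B,O)-(1+r)\bar Q$.

The observation $O'$ has the law of $O$ and is independent of $B$. By Lemma B.1, and since $\varphi^*(y)\le y^2$ on $[-1,1]$,
$$\mathbb ET(B,O')=0,\qquad \mathbb ET(B,O')^2\le\bar Q,\qquad \mathbb Ee^{T(B,O')-Q(O')}\le1.$$
Split $\mathbb ET(B,O)=\mathbb E[T(B,O)-T(B,O')]$ according to the value of $s$.

*Case $s\le1$.* Given $(B,B')$, the $\chi^2$-divergence between the laws of $O$ and $O'$ is $e^s-1\le2s$. By Cauchy–Schwarz, the contribution is at most
$$\sqrt{2\,\mathbb E[s\mathbf 1_{s\le1}]\,\bar Q}\le r\bar Q+\mathbb E[s\mathbf 1_{s\le1}]/(2r).$$

*Case $1<s\le8b$.* Let $\tilde O=O$ on this event and $\tilde O=O'$ elsewhere. The contribution equals $\mathbb ET(B,\tilde O)$. The event is symmetric in $(B,B')$, so $\tilde O$ has the law of $O$. The KL divergence of the law of $(B,B',\tilde O)$ from that of $(B,B',O')$ is $\frac12\mathbb E[s\mathbf 1_{1<s\le8b}]$. By DV applied to $T-Q$, the contribution is at most $\bar Q+\frac12\mathbb E[s\mathbf 1_{1<s\le8b}]$.

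*Case $s>8b$.* Since $|T|\le2b$, the contribution is at most $4b\,\mathbb P(s>8b)$.

Add the three contributions, subtract $(1+r)\bar Q$, take expectations and sum over $k$. ∎

## C MISSING PROOFS IN SECTION 4

### C.1 Proof of Proposition 4.1

Taking $v'=v$ shows that $\hat R_{\mathcal S^\alpha}+\hat{\mathbf W}\ge\hat R_{\mathcal T}$. Together with (2), this gives
$$R_{\mathcal T}-\hat R-(1-\tau)(R^*+R^*_{rep})\le\tau(R_{\mathcal T}-\hat R_{\mathcal T})+(1-\tau)(\mathbf W'-\hat{\mathbf W}').$$
If $\tau<1$, taking $v'=v^\circ(w)$ in $\hat{\mathbf W}'$ gives
$$\mathbf W'-\hat{\mathbf W}'\le(R'-\hat R')(u,v,v^\circ)-\sum_i\alpha_i(R_{\mathcal S_i}-\hat R_{\mathcal S_i})(u,v^\circ).$$
Let $f_t$, $f_{t'}$ and $f_i$ be the losses that define $R_{\mathcal T}(u,v)$, $R'(u,v,v^\circ(w))$ and $R_{\mathcal S_i}(u,v^\circ(w))$. Taking expectations proves the claim. ∎

### C.2 Proof of Theorem 4.2

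For $j$ in domain $d$, let $F^\pm=f_d(W,Z^\pm)-P_df_d(W,\cdot)$ and $e_j=|\mathbb EF^\Theta|$. Then $\Delta\le\sum_j\omega_je_j$. Since $Z'$ is independent of $W$, we have $\mathbb EF^{-\Theta}=0$. Hence
$$e_j=|\mathbb E[\Theta(F^+-F^-)]|=|\mathbb E[M_K^j(F^+-F^-)]|.\tag{6}$$

**Step 1: The bounded case.** Let $x_d$ be the average of $\mathbb E|M_K^j|/2$ over domain $d$, and let $J_{(d)}$ be the sum of the $J_j$ over that domain. By (6), $\Delta\le4\sigma\sum_dc_dx_d$. Lemma B.3 and Jensen's inequality give $\Psi_{q_d}(x_d)\le4J_{(d)}/m_d$. Thus
$$x_d\le\min\{1,\ q_d\,\varphi^{-1}(4J_{(d)}/b_d)\}.$$
By concavity, $\varphi^{-1}(4y)\le4\varphi^{-1}(y)$, and $\sum_dJ_{(d)}\le J$ by Lemma B.1. So $\Delta\le16\sigma\Gamma(J)$. Using (4) and Cauchy–Schwarz instead gives
$$4\sigma\sum_dc_dx_d\le8\sqrt2\,\sigma\sqrt{AJ}+\tfrac{16}3\sigma A_\infty J.\tag{7}$$
This proves (b).

**Step 2: One example in the sub-Gaussian case.** We may assume $\mathcal I<\infty$, so that $F^\Theta$ is integrable by DV. Fix $j$ and $0\le\lambda\le1/\sigma$. Write
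$$q=q_j,\qquad x=|M_K^j|/2,\qquad y=\lambda|F^{\Theta}|,\qquad y'=\lambda|F^{-\Theta}|.$$
Let $C(y)=e^y+e^{-y}-2$, so that $C\ge\varphi^*$. Sub-Gaussianity gives
$$\bar C:=\mathbb EC(y')\le2(e^{\lambda^2\sigma^2/2}-1)\le\tfrac43\lambda^2\sigma^2.$$
By (6), $\lambda e_j\le2\,\mathbb E[xy'+xy]$. We bound this in three pieces.

*The ghost loss.* Fenchel's inequality gives $\mathbb E[xy']\le\mathbb E\Psi_q(x)+q\bar C$.

*The training loss on $\{x\le1/4\}$.* Here the conditional probabilities $(1\pm M_K^j)/2$ of the two signs are within a factor 3 of each other. Hence $\mathbb E[\mathbf 1_{x\le1/4}C(y)]\le3\bar C$, and Fenchel's inequality gives
$$\mathbb E[\mathbf 1_{x\le1/4}\,xy]\le\mathbb E[\mathbf 1_{x\le1/4}\Psi_q(x)]+3q\bar C.$$

*The training loss on $\{x>1/4\}$.* Put $L=\ln(1/q)$. On this event $1+x/q\ge1+1/(4q)\ge q^{-1/2}$, so (4) gives $xL\le4\Psi_q(x)$. Since $x\le1/2$,
$$xy\le4\Psi_q(x)+\tfrac12(y-L)_+.$$
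The pair $(W,Z')$ has law $P_W\otimes P_d$. By DV and $1/q\ge2$,
$$\mathbb E(y-L)_+\le I(W;Z_j)+\mathbb E(qe^{y'}-1)_+\le I(W;Z_j)+q\bar C.$$

Adding the pieces and applying Lemma B.3,
$$\lambda e_j\le10\,\mathbb E\Psi_q(x)+9q\bar C+I(W;Z_j)\le40J_j+I(W;Z_j)+12q_j\lambda^2\sigma^2.\tag{8}$$

**Step 3: Summation.** For $0<\theta\le1/(\sigma A_\infty)$, apply (8) with $\lambda=\theta\omega_j$. Independence of the examples gives $\sum_jI(W;Z_j)\le I(W;S)$. With Lemma B.1,
$$\Delta\le40\,\mathcal I/\theta+12\,\theta\sigma^2A.$$
Take $\theta=\min\{\sqrt{40\mathcal I/(12\sigma^2A)},\,1/(\sigma A_\infty)\}$, or let $\theta\to0$ if $\mathcal I=0$. Since $2\sqrt{480}<44$, part (a) follows. ∎

## D MISSING PROOFS IN SECTION 5

### D.1 Proof of Theorem 5.1

By data processing, the chain rule and (5),
$$I(W;S)+J\le I(W_{0:K};S,B_{1:K})=\sum_kI(W_k;S,B_{1:K}\mid W_{0:k-1})\le\delta.$$
Parts (a) and (b) now follow from Proposition 4.1 and Theorem 4.2.

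For (c), let $E_j=\sum_k\mathbb E\Upsilon_{(1+r)q_j}(\pi_{kj}-q_j)$ and $E=\sum_jE_j$. If $\Upsilon_\theta(x)\le z$, then
$$|x|\le\inf_{0<y\le1}(z/y+\theta y)\le2\sqrt{\theta z}+z.$$
Lemma B.3 and Jensen's inequality therefore give $\mathbb E|M_K^j|/2\le4\sqrt{(1+r)q_jE_j}+4E_j$. By (6) and Cauchy–Schwarz,
$$\Delta\le16\,\sigma\sqrt{(1+r)AE}+16\,\sigma A_\infty E.$$
Choose $r=(\delta_{\rm S}+\iota)/(\delta_{\rm L}+\iota)$ with $\iota>0$. Lemma B.4 gives $E\le2(\delta_{\rm L}+\iota)$, and hence $(1+r)E\le2(\delta_{\rm S}+\delta_{\rm L}+2\iota)$. Let $\iota\to0$ and use $16\sqrt2<23$. ∎

### D.2 Proof of Theorem 5.2

Let $\operatorname{tri}(z)=\operatorname{dist}(z,2\mathbb Z)\in[0,1]$, with right derivative $\operatorname{tri}'\in\{\pm1\}$. Let $\Phi$ be the standard normal distribution function.

**Step 1: One domain.** Fix $m,b,q=b/m$ and a budget $\delta_1>0$. Let the examples be uniform on $[n]$, where $n\ge b$ will be large. Run $K$ steps of SGLD on the loss $\operatorname{tri}(u_z)$, $u\in\mathbb R^n$, with unit noise and learning rate $b\mu$. Counting coincidences within a batch, the accumulated gradient norm is
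$$\tfrac12K\mu^2\big(b+b(b-1)/n\big)\le Kb\mu^2.$$

Let $n_{kz}$ be the number of examples in $B_k$ that equal $z$. The trajectory determines
$$O_{kz}=-\operatorname{tri}'(u_{k-1,z})\,(u_{k,z}-u_{k-1,z})=\mu n_{kz}+\xi'_{kz}.$$
Each sign is determined before the noise it multiplies. So, given the data and the batches, the $\xi'_{kz}$ are independent standard normals.

Define $\vartheta\ge0$ by $\Phi(\vartheta)^K=1/2$, and output $U_z=\mathbf 1\{\max_kO_{kz}\le\vartheta\}$. Note that $\operatorname{tri}(U_z)=U_z$. Put $p=1-\Phi(\vartheta-\mu)/\Phi(\vartheta)$.

A fresh example differs from all training examples with probability at least $1-m/n$, so its expected loss is at least $(1-m/n)/2$. A training example has $n_{kZ_j}\ge\chi_{kj}$, so its expected loss is at most $(1-qp)^K/2$. For large $n$, the generalization gap $\gamma$ therefore satisfies
$$\gamma\ge\tfrac12(1-e^{-qpK})-\tfrac m{2n}\ge\tfrac14\min\{1,qpK\}.$$

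Let $x=\varphi^{-1}(\delta_1/b)$. We choose $K$ and $\mu$ according to the size of $x$.

- If $x<6$, take $K=1$ and $\mu=x/6$. Then $\vartheta=0$ and $p=2\Phi(\mu)-1\ge2\mu/3=x/9$. Also $K\mu^2\le\frac x2\ln(1+x)$.
- If $x\ge6$, take $K=\lfloor x/6\rfloor\ge x/12$ and $\mu=\vartheta+1$. Then $p\ge1-2\Phi(-1)>2/3$. From $\frac1{2K}\le1-\Phi(\vartheta)\le\frac12e^{-\vartheta^2/2}$ we get $\vartheta^2\le2\ln K$. Hence $\mu^2\le\frac32\vartheta^2+3\le3\ln(eK)$, and again $K\mu^2\le\frac x2\ln(1+x)$.

In both cases $pK\ge x/18$, and (4) gives $Kb\mu^2\le\delta_1$. Thus
$$\gamma\ge\tfrac1{72}\min\{1,\,q\,\varphi^{-1}(\delta_1/b)\}.\tag{9}$$
For $\delta_1=0$, a constant output satisfies (9).

**Step 2: The MDA problem.** Let $\mathcal X=\{0,\dots,N\}\times[n]$ with the discrete metric. The target is uniform on $\{0\}\times[n]$, and source $i$ is uniform on $\{i\}\times[n]$. All labels are $0$, features and predictions are real, and $\ell(y,y')=|y-y'|$. With $u=(u_0,(u_{d,z})_{d\in\mathcal D,z\in[n]})$, define
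$$g(u,(i,z))=\operatorname{tri}(u_0)\big(1-\operatorname{tri}(u_{i,z})\big)\quad(i\ge1),$$
$$g(u,(0,z))=\operatorname{tri}(u_0)\Big(1+\frac{\operatorname{tri}(u_{t,z})+\operatorname{tri}(u_{t',z})}2\Big),\qquad h(v,\tilde x)=\tilde x\cos v.$$
This is in the bounded case with $\sigma=1$, and $L_g=2$, $L_h=L_\ell=1$.

Write $Pg$ for the mean of $g(u,\cdot)$ under $P$. Every target feature is at least every source feature. Hence all couplings have the same cost, and
$$\mathbf W'=(1+|\cos v|)\,\mathcal Tg-\mathcal S^\alpha g.$$
A critic with $|\cos v'|=1$ and $\cos v'\cos v\le0$ attains this value, so Assumption 1 holds. Taking $u_0^*=0$ gives $R^*=0$ and $R^*_{rep}=\mathcal S^\alpha g-\mathcal Tg$.

Let $\hat{\mathcal T}$ and $\hat{\mathcal T}'$ be the empirical laws of the two target samples. At $v=0$, we have $\hat{\mathbf W}=\hat{\mathcal T}g-\hat{\mathcal S}^\alpha g$ and $\hat{\mathbf W}'=2\hat{\mathcal T}'g-\hat{\mathcal S}^\alpha g$. The variable whose expectation defines $\mathcal E$ then equals
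$$\tau(\mathcal T-\hat{\mathcal T})g+(1-\tau)\big[2(\mathcal T-\hat{\mathcal T}')g+(\hat{\mathcal S}^\alpha-\mathcal S^\alpha)g\big].\tag{10}$$

**Step 3: The algorithm.** Choose budgets $(x_d)$ that attain $\Gamma(\delta_0)$. For each domain $d$ in turn, run Step 1 on the block $(u_{d,z})_z$, using the data of domain $d$ and the budget $x_d$. Output these blocks together with $u_0=1$ and $v=0$. Then $\delta\le\delta_0$.

The output of block $d$ is independent of the other domains' data. With $\gamma_d$ its gap, (10) and (9) give
$$\mathcal E=\tfrac\tau2\gamma_t+(1-\tau)\Big(\gamma_{t'}+\sum_i\alpha_i\gamma_i\Big)\ge\tfrac12\sum_dc_d\gamma_d\ge\Gamma(\delta_0)/144.$$

**Step 4: SGLD for $\tau=1$.** Take all domains uniform on $[n]$ with zero labels, and let $g(u,z)=\operatorname{tri}(u_z)$ and $h(v,\tilde x)=\tilde x$. Then $\hat R=\hat R_{\mathcal T}$ for every $\epsilon$ and $\boldsymbol\alpha$. So Step 1 is SGLD on $\hat R$, and $\mathcal E=\gamma\ge\Gamma(\delta_0)/72$. ∎

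### D.3 Proof of Theorem 5.3

**Part (a).** Fix $j$ in domain $d$, and write $q=q_d$ and $\chi_k=\chi_{kj}$. The pair $(B_k,B_k^j)$ can be generated as follows. Draw $B_k^j$ uniformly among the batches that avoid $j$, and draw $i_k$ uniformly from its indices in domain $d$. Independently draw $\chi_k\sim\mathrm{Bernoulli}(q)$, and replace $i_k$ by $j$ if $\chi_k=1$.

Add all the pairs $(B_l^j,i_l)_{l\le K}$ to every $\mathcal F_k$. We still have $M_0=0$ and (6). Now $(1-q)(M_k-M_{k-1})=\zeta_k'+\zeta_k''$, where
$$\zeta_k'=\mathbb E[(\Theta-M_{k-1})(\chi_k-q)\mid\mathcal F_k],\qquad \zeta_k''=\mathbb E[(\Theta-M_{k-1})(1-\chi_k)\mid\mathcal F_k].$$
Both are martingale differences, because $\chi_k$ is independent of $(\mathcal F_{k-1},\Theta)$. Write $M=M'+M''$ accordingly.

*The batch part.* Put $\pi_k=\mathbb P(\chi_k=1\mid\mathcal F_k,\Theta,\chi_{1:k-1})$. Then $|M_k'-M_{k-1}'|\le4\,\mathbb E[\,|\pi_k-q|\mid\mathcal F_k]$. Lemma B.2 gives
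$$\mathbb E\Psi_q(M'_K/2)\le4\tilde J_j,\qquad \tilde J_j=\sum_k\mathbb E\Psi_q(\pi_k-q).$$
Given $(\mathcal F_{k-1},\Theta,\chi_{1:k-1})$, the drift takes two values, which differ by $(G_{kd}(Z_j)-G_{kd}(Z_{i_k}))/b_d$. Apply DV to the single indicator $\chi_k$ as in Lemma B.1, and then use (5):
$$\mathbb E\Psi_q(\pi_k-q)\le\frac{q(1-q)}{2b_d^2}\,\mathbb E\|G_{kd}(Z_j)-G_{kd}(Z_{i_k})\|^2.$$
The index $i_k$ is uniform on the other $m_d-1$ indices and independent of $(S,W_{0:k-1},H_{k-1})$. Let $\nu_{kd}$ be the mean squared distance of the $m_d$ vectors $G_{kd}(Z_i)$ from their average. Summed over $j$ in domain $d$, the right side equals
$$\frac{m_d-b_d}{b_d(m_d-1)}\,\mathbb E\nu_{kd}.$$
This is the expected conditional variance of the batch mean of domain $d$. The domains are sampled independently, so these variances sum to at most $\mathbb E\|D_k\|^2$. Hence $\sum_j\tilde J_j\le2\delta$. The computation that gave (7) now yields
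$$2\sigma\sum_j\omega_j\,\mathbb E|M_K'|\le16\,\sigma\sqrt{A\delta}+\tfrac{32}3\sigma A_\infty\delta.$$

*The memory part.* Let $N_k=\mathbb E[\Theta\mid\mathcal F_k,\chi_k]-M_{k-1}$, so that $\zeta''_k=\mathbb E[(1-\chi_k)N_k\mid\mathcal F_k]$. The inequalities of Jensen and Pinsker give
$$\mathbb E(\zeta_k'')^2\le(1-q)\,\mathbb E[N_k^2\mid\chi_k=0]\le2(1-q)\,I(\Theta;W_k\mid\mathcal F_{k-1},\chi_k=0).$$
On $\{\chi_k=0\}$ the drift is $D_k(H_{k-1},B_k^j)$. The vector $D_k(H_{k-1}^j,B_k^j)$ is $\mathcal F_{k-1}$-measurable, so it can serve as the center $z$ in (5). Summing over $k$ gives
$$\mathbb E(M_K'')^2\le\Lambda_j/(1-q)\le2\Lambda_j.$$

By (6), $e_j\le2\sigma(\mathbb E|M_K'|+\sqrt{2\Lambda_j})$. Sum with the weights $\omega_j$ and apply Proposition 4.1.

**Part (b).** Use the problem of Step 4 in Appendix D.2, and put $\mu=\sqrt{2\delta_0/m_t}\le1$. For $K-1$ steps, use zero drift and store in $H$ the set of labeled target inputs seen so far. In the last step, use the drift $-\mu\mathbf 1_H$. Then $\delta\le m_t\mu^2/2=\delta_0$.

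Output $U_z=1$ if the last increment of coordinate $z$ is nonpositive, and $U_z=0$ otherwise. As $K,n\to\infty$, the expected training loss tends to $\Phi(-\mu)$ and the expected target risk tends to $1/2$. Since $1/2-\Phi(-\mu)\ge0.34\,\mu$ on $[0,1]$, we have $\mathcal E\ge\mu/3$ for large $K$ and $n$. ∎
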